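\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}[1][Proof]{\par\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{One Price per Request: A Short Proof of Timer Optimality for Dynamic Content Caching under Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the optimality theorem behind SwiftCache, the caching framework of Abolhassani, Eryilmaz and Hou. A local cache serves Poisson requests for items that keep changing at a back-end database. It knows the request and update rates but does not see the updates, it pays for fetches and, linearly in the age, for stale deliveries, and its average occupancy is limited. The theorem says that the long-term average cost is minimized by evicting each item after a constant, explicit time. We derive this from three counting inequalities that hold for every causal policy on every finite horizon. Once storage is priced, they show that no policy pays less than a fixed amount per request on average, and that the timers attain this amount. The argument uses no dynamic programming, renewal theory or non-convex optimization. It also gives the optimal cost, and shows that every optimal policy follows the timer rule on all but a vanishing fraction of requests.
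\end{abstract}

\section{Introduction}
\label{sec:intro}

Content distribution networks (CDNs) keep copies of popular items close to their users. When the items change over time, as news pages and social feeds do, a copy loses value while it sits in the cache. The cache must then weigh the expense of fetching a new version against the harm of delivering an old one, and it must do so for many items that compete for the same storage.

Timers are a natural way to strike this balance. Abolhassani, Tadrous, Eryilmaz and Yeh \cite{fresh21,fresh22} proposed a time-based eviction model for dynamic content and optimized its timers under a soft storage constraint. Optimality among general policies was treated in \cite{pushpull} for a cache of unlimited size, and in \cite{liu} for a related single-item model in discrete time. Abolhassani, Eryilmaz and Hou \cite[Theorem~1]{swift} then stated that timers are optimal for items of unequal sizes under an average occupancy constraint, and built the SwiftCache learning algorithm on the resulting formula. Koley and Singh \cite{koley1,koley2} solved single-item problems with a storage charge. They allow evictions only at request epochs, which leads to different thresholds.

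The proofs of optimality among general policies in these works go through a Markov decision process and the shape of its value function. Direct arguments are known for simpler models. Ling and Mi \cite{ling} show that periodic refreshing is no worse than refreshing at i.i.d.\ intervals, in a model without requests or a storage limit. For static content, the hit rate of any causal policy can be bounded through the request intensities \cite{panigrahy,carrasco}.

In this paper, we prove the theorem of \cite{swift}, for Poisson demand with known rates and an average occupancy constraint, by a direct count. The idea is to let each fetch hand over part of its cost to the requests that closely follow it, so that an early hit looks as expensive as a late one. The timer formula of \cite{swift} turns out to say exactly that, after this transfer, a fetch and a hit have the same price. Since every request needs one or the other, no policy can pay less.

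The general tools are classical. Spreading a fixed cost over nearby demands is the usual dual construction in facility location and lot sizing \cite{erlenkotter,levi}. Our probabilistic input is the identity behind the fact that Poisson arrivals see time averages \cite{wolff}, and the constraint is handled by Lagrangian sufficiency \cite{everett}. The model and the timer formula are due to \cite{fresh21,swift}. Our contribution is the counting proof, and everything it uses is proved below.

Section~\ref{sec:model} fixes the model and the class of policies. Section~\ref{sec:optimal} states the theorem and two consequences of its proof. Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:conclusion} concludes. The Appendix contains the full argument.

\section{System Model}
\label{sec:model}

We use the model of \cite{swift}. A database holds $N$ items of sizes $b_n>0$. Requests reach the cache as a Poisson process of rate $\beta$, and each independently asks for item $n$ with probability $p_n$. Item $n$ is updated at rate $\lambda_n$, meaning that an interval of length $s$ contains $\lambda_n s$ updates on average. The updates are independent of the requests.

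\noindent\textbf{Policies: }The cache starts empty. It may fetch or evict any item at any time, finitely often in each bounded interval, and a fetch overwrites the stored copy. Each request is answered immediately, either by a fetch at that instant or from the copy stored just before it. In the second case the request is a \emph{hit}. A (causal) policy may base its decisions on all requests so far, for all items, and on an independent random seed. It does not see the updates.

\noindent\textbf{Age Dynamics: }Let $x_n(t)\in\{0,1\}$ indicate that item $n$ is stored just before time $t$. Let $s_n(t)$ be the time since its last fetch strictly before $t$, with $s_n(t)=\infty$ if there was none. Both processes are left-continuous. The \emph{Age-of-Version} $\Delta_n(t)$ counts the updates since that fetch. Given the requests and the seed, its mean is $\lambda_n s_n(t)$.

\noindent\textbf{Fetching and Aging Costs: }A fetch of item $n$ costs $b_nc_f>0$, and a hit at time $t$ costs $c_a\Delta_n(t)$. We write
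\begin{equation*}
\mu_n=\beta p_n,\qquad a_n=c_a\lambda_n .
\end{equation*}
The timer formula divides by both numbers, so we take them to be positive (zero values are discussed at the end of the Appendix). For a given policy and horizon $[0,T]$, define
\begin{itemize}
\item $F_n$, the expected number of fetches of item $n$;
\item $H_n$, the expected number of its hits;
\item $A_n$, the expected sum of $s_n(t)$ over those hits;
\item $O_n=\E\int_0^T x_n(t)\,dt$, its expected time in the cache.
\end{itemize}
The expected cost of item $n$ over the horizon is then
\begin{equation}
\label{eq:itemcost}
J_n=b_nc_fF_n+a_nA_n .
\end{equation}

\noindent\textbf{Problem Statement: }The average cost and average occupancy are $C_T=\frac1T\sum_nJ_n$ and $B_T=\frac1T\sum_nb_nO_n$. For a budget $\tilde B\in[0,\infty)$, the problem is
\begin{equation}
\label{eq:problem}
\min\ \limsup_{T\to\infty}C_T
\quad\text{s.t.}\quad
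\limsup_{T\to\infty}B_T\le\tilde B ,
\end{equation}
over all policies. A policy that meets the constraint is \emph{feasible}. Any $\tilde B\ge\sum_nb_n$ describes an unlimited cache.

\section{The Optimal Policy}
\label{sec:optimal}

The \emph{timer policy} with timers $(\tau_n)_{n=1}^N$ fetches item $n$ exactly when a request finds it absent, and evicts it $\tau_n$ time units later. For $\alpha\ge0$, let
\begin{align}
\tau_n(\alpha)&=\frac{1}{\mu_n}\left(\sqrt{1+2b_n\frac{[\mu_nc_f-\alpha]^+}{a_n}}-1\right),
\label{eq:timer}\\
B(\alpha)&=\sum_{n=1}^N b_n\,\frac{\mu_n\tau_n(\alpha)}{1+\mu_n\tau_n(\alpha)} .
\label{eq:occupancy}
\end{align}

\begin{theorem}[{\cite[Theorem 1]{swift}}]
\label{thm:main}
In the model of Section~\ref{sec:model}, there exists $\alpha^*\ge0$ such that
\begin{equation}
\label{eq:multiplier}
B(\alpha^*)\le\tilde B,\qquad \alpha^*\bigl(B(\alpha^*)-\tilde B\bigr)=0 .
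\end{equation}
For any such $\alpha^*$, the timer policy with $\tau_n^*=\tau_n(\alpha^*)$ solves \eqref{eq:problem}. More precisely, it is feasible, its average cost converges to a limit $C^*$, and every feasible policy satisfies $\liminf_{T\to\infty}C_T\ge C^*$.
\end{theorem}

\begin{pf}
In outline, we charge a rent of $\alpha^*$ per unit of size and time. We show that every policy pays, on average and with rent included, at least
\begin{equation}
\label{eq:price}
g_n=b_nc_f-\tfrac12a_n\mu_n(\tau_n^*)^2
\end{equation}
per request for item $n$, and that the timer policy pays this amount in the limit. By \eqref{eq:multiplier}, no feasible policy pays more rent in the long run than the timer policy does. The complete argument is in the Appendix.
\end{pf}

Our statement makes two conventions of \cite{swift} explicit. The positive part in \eqref{eq:timer} is placed inside the square root, which gives the same timer whenever the root in \cite{swift} is real, and zero otherwise. We also write out the requirement $B(\alpha^*)\le\tilde B$, since the product condition alone always holds at $\alpha^*=0$.

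The prices \eqref{eq:price} give the optimal cost for every budget. The unlimited case below is \cite[Proposition~1]{swift}.

\begin{proposition}
\label{prop:cost}
In the setting of Theorem~\ref{thm:main}, $C^*=\sum_n\mu_ng_n-\alpha^*\tilde B$. For an unlimited cache,
\begin{equation*}
C^*=\sum_{n=1}^N c_a\lambda_n\left(\sqrt{1+\frac{2b_n\beta p_nc_f}{c_a\lambda_n}}-1\right).
\end{equation*}
\end{proposition}

\begin{pf}
The first formula is \eqref{eq:value} in the Appendix. For an unlimited cache, $\alpha^*=0$ satisfies \eqref{eq:multiplier}, and then $g_n=a_n\tau_n^*$ by \eqref{eq:balance}. Substituting \eqref{eq:timer} gives the second formula.
\end{pf}

An average-cost optimum is never literally unique, since a policy can be altered on a bounded interval at no long-term cost. The next proposition, which is not needed for Theorem~\ref{thm:main}, gives the sense in which the timer rule is \emph{the} optimal rule. It is also proved in the Appendix.

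\begin{proposition}
\label{prop:unique}
In the setting of Theorem~\ref{thm:main}, take any policy that solves \eqref{eq:problem} and any item $n$. The expected number of its requests in $[0,T]$ that violate the rule ``hit if and only if $s_n(t)\le\tau_n^*$'' is $o(T)$. If $\alpha^*>0$, then also
\begin{equation*}
\E\int_0^T\bigl|x_n(t)-\one\{s_n(t)\le\tau_n^*\}\bigr|\,dt=o(T).
\end{equation*}
\end{proposition}

\section{Comparison to Dynamic Programming}
\label{sec:comparison}

The proof in \cite{swift} has two stages. The first follows \cite{pushpull}. It moves fetches to request epochs by an exchange argument, shows by value iteration that a discounted problem has a threshold solution, and lets the discount vanish with the help of general results on average-cost control. The second stage takes the formulas for the cost and occupancy of a timer policy and solves the resulting non-convex program, citing a theorem under which KKT points are global minimizers. The first stage is carried out for an unlimited cache, so a further argument is needed to see that timers still lose nothing when the constraint binds. The analyses in \cite{koley1,koley2} do include a storage charge, and they solve Bellman equations over several types of states.

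The present proof never restricts the class of policies and never optimizes over timers. Lemma~\ref{lem:count} in the Appendix applies directly to policies that prefetch, randomize, depend on the whole history or coordinate different items. One weighted sum of its three inequalities gives the lower bound, with the storage charge already included. Their equality cases give the cost and occupancy of the timer policy, so that no renewal calculation is required either.

\section{Conclusion}
\label{sec:conclusion}

For Poisson demand, linear aging costs and an average occupancy constraint, the optimality of the SwiftCache timers follows from counting fetches, hits and storage time. The count also explains the square root in the timer formula: a positive timer is the root of the quadratic equation that gives a fetch and a hit the same price.

\appendix

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
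We first choose the multiplier. If $B(0)\le\tilde B$, take $\alpha^*=0$. Otherwise, since $B$ is continuous and vanishes for $\alpha\ge c_f\max_n\mu_n$, some $\alpha^*$ has $B(\alpha^*)=\tilde B$. From now on, $\alpha^*$ is any solution of \eqref{eq:multiplier}.

Fix an item and a horizon $T$, and drop the index $n$. Let $t_1,t_2,\dots$ be the request times of this item in $[0,T]$. If $Y$ is a bounded left-continuous process, and $Y(t)$ is determined by the seed and the requests up to time $t$, then
\begin{equation}
\label{eq:poisson}
\E\sum_iY(t_i)=\mu\,\E\int_0^TY(t)\,dt .
\end{equation}
To check this standard identity, replace $Y$ by $Y(k/m)$ on each interval $(k/m,(k+1)/m]$. The identity then holds, because the requests in that interval are independent of $Y(k/m)$. Now let $m\to\infty$ and use dominated convergence.

\begin{lemma}
\label{lem:count}
For every policy with $F<\infty$ and every $\tau\ge0$,
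\begin{align}
F+H&\ge\mu T, \label{eq:serve}\\
\mu O&\ge H, \label{eq:store}\\
A&\ge\tau H-\tfrac12\mu\tau^2F. \label{eq:age}
\end{align}
For the timer policy with timer $\tau$, \eqref{eq:serve} and \eqref{eq:store} are equalities, the two sides of \eqref{eq:age} differ by at most $\frac12\mu\tau^2$, and $O/T\to\mu\tau/(1+\mu\tau)$ as $T\to\infty$.
\end{lemma}

\begin{pf}
Each request is a hit or has its own fetch, which gives \eqref{eq:serve}. A hit at $t_i$ requires $x(t_i)=1$, so \eqref{eq:poisson} with $Y=x$ gives \eqref{eq:store}. Next, \eqref{eq:poisson} with $Y=[\tau-s]^+$ gives
\begin{equation}
\label{eq:triangle}
\begin{split}
\tau H-A&=\E\sum_{\text{hits }t_i}\bigl(\tau-s(t_i)\bigr)
\le\E\sum_i[\tau-s(t_i)]^+\\
&=\mu\,\E\int_0^T[\tau-s(t)]^+dt
\le\tfrac12\mu\tau^2F .
\end{split}
\end{equation}
The last step holds because the integrand is zero before the first fetch, and the stretch from each fetch to the next (or to $T$) contributes at most $\int_0^\tau(\tau-u)\,du=\tau^2/2$. This is \eqref{eq:age}.

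Under the timer policy, $x=\one\{s\le\tau\}$, the hits are exactly the requests with $x=1$, and fetches occur exactly at the other requests. So \eqref{eq:serve}, \eqref{eq:store} and the first inequality in \eqref{eq:triangle} are equalities. Fetches are more than $\tau$ apart, so each one except possibly the last contributes the full $\tau^2/2$ to the integral and the full $\tau$ to the storage time. Hence the gap in \eqref{eq:age} is at most $\frac12\mu\tau^2$, and $|O-\tau F|\le\tau$. Since $F=\mu T-\mu O$, the latter reads $|(1+\mu\tau)O-\mu\tau T|\le\tau$.
\end{pf}

Now take $\tau=\tau(\alpha^*)$ and $g=bc_f-\frac12a\mu\tau^2$, as in \eqref{eq:price}. If $\alpha^*\le\mu c_f$, then \eqref{eq:timer} gives $(1+\mu\tau)^2=1+2b(\mu c_f-\alpha^*)/a$, which rearranges to $g=a\tau+\alpha^*b/\mu$. Otherwise $\tau=0$ and $g=bc_f<\alpha^*b/\mu$. In both cases,
\begin{equation}
\label{eq:balance}
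0\le g\le a\tau+\alpha^*b/\mu ,
\end{equation}
with equality on the right if $\tau>0$. Substituting \eqref{eq:age} and \eqref{eq:store} into the cost \eqref{eq:itemcost} plus rent, and then using \eqref{eq:balance} and \eqref{eq:serve}, we obtain
\begin{equation}
\label{eq:key}
\begin{split}
J+\alpha^*bO&\ge gF+\left(a\tau+\alpha^*b/\mu\right)H\\
&\ge g\,(F+H)\ \ge\ g\mu T .
\end{split}
\end{equation}
If $F=\infty$, then $J=\infty$ and the final bound is trivial. For the timer policy, the gap in the first inequality is at most the constant $\frac12a\mu\tau^2$. The other two are equalities, where for $\tau=0$ we use that $H=0$.

Finally, sum \eqref{eq:key} over the items and divide by $T$. With $G=\sum_n\mu_ng_n$, every policy satisfies $C_T+\alpha^*B_T\ge G$. Every feasible policy therefore has
\begin{equation*}
\liminf_{T\to\infty}C_T\ge G-\alpha^*\tilde B .
\end{equation*}
The timer policy has $C_T+\alpha^*B_T\to G$ and, by Lemma~\ref{lem:count}, $B_T\to B(\alpha^*)$. By \eqref{eq:multiplier}, it is feasible and its cost converges to
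\begin{equation}
\label{eq:value}
C^*=G-\alpha^*B(\alpha^*)=G-\alpha^*\tilde B .
\end{equation}
Theorem~\ref{thm:main} follows.\ \rule{0.5em}{0.5em}

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:unique}:}
An optimal policy has $\limsup(C_T+\alpha^*B_T)\le G$. Thus, for each item, every gap in \eqref{eq:key} is $o(T)$. The same then holds for the gaps in \eqref{eq:triangle} and, if $\alpha^*>0$, for the gap in \eqref{eq:store}.

The gap in the first inequality of \eqref{eq:triangle} is the expected sum of $|\tau-s(t_i)|$ over the violating requests. So for fixed $\varepsilon>0$, the expected number of violations with $|\tau-s(t_i)|\ge\varepsilon$ is $o(T)$. By \eqref{eq:poisson} with $Y=\one\{\tau-\varepsilon<s\le\tau+\varepsilon\}$, the expected number of other violations is at most $2\varepsilon\mu F$. Since $F/T\le C_T/(bc_f)$ is bounded for large $T$ and $\varepsilon$ is arbitrary, the first claim follows.

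The gap in \eqref{eq:store} is the expected number of requests with $x(t_i)=1$ that are not hits. If $\alpha^*>0$, the expected number of requests with $x(t_i)\ne\one\{s(t_i)\le\tau\}$ is therefore $o(T)$, and \eqref{eq:poisson} turns this into the second claim.\ \rule{0.5em}{0.5em}

\medskip
\noindent\textbf{Zero Rates:}
Formula \eqref{eq:timer} is undefined when $\mu_n=0$ or $a_n=0$, but the proof of Theorem~\ref{thm:main} still applies. An item with $\mu=0$ is never fetched and can be dropped. For an item with $a=0$, take $\tau=\infty$ (never evict) if $\alpha^*<\mu c_f$, take $\tau=0$ if $\alpha^*>\mu c_f$, and allow any $\tau\in[0,\infty]$ at a tie. An infinite timer has $F\le1$ and $O/T\to1$, and so contributes $b$ to \eqref{eq:occupancy}. The freedom at ties fills the jumps of $B$, so \eqref{eq:multiplier} can still be met. With $g=\min\{bc_f,\alpha^*b/\mu\}$, inequalities \eqref{eq:serve} and \eqref{eq:store} alone give $J+\alpha^*bO\ge g\mu T$. These timers attain that bound to within $bc_f$, and the final summation is unchanged.

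\begin{thebibliography}{99}

\bibitem{fresh21}
B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and E.~Yeh, ``Fresh caching for dynamic content,'' in \emph{Proc. IEEE INFOCOM}, 2021.

\bibitem{fresh22}
B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and E.~Yeh, ``Fresh caching of dynamic content over the wireless edge,'' \emph{IEEE/ACM Trans. Netw.}, vol.~30, no.~5, 2022.

\bibitem{pushpull}
B.~Abolhassani, J.~Tadrous, A.~Eryilmaz, and S.~Y\"uksel, ``Optimal push and pull-based edge caching for dynamic content,'' arXiv:2401.03613, 2024.

\bibitem{liu}
Z.~Liu, B.~Li, Z.~Zheng, Y.~T. Hou, and B.~Ji, ``Towards optimal tradeoff between data freshness and update cost in information-update systems,'' arXiv:2204.14123, 2022.

\bibitem{swift}
B.~Abolhassani, A.~Eryilmaz, and T.~Hou, ``SwiftCache: Model-based learning for dynamic content caching in CDNs,'' arXiv:2402.17111, 2024.

\bibitem{koley1}
A.~Koley and C.~Singh, ``Fresh caching of dynamic contents using restless multi-armed bandits,'' arXiv:2404.12468, 2024.

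\bibitem{koley2}
A.~Koley and C.~Singh, ``Dynamic content caching with waiting costs via restless multi-armed bandits,'' arXiv:2410.18627, 2024.

\bibitem{ling}
Y.~Ling and J.~Mi, ``An optimal trade-off between content freshness and refresh cost,'' \emph{J. Appl. Probab.}, vol.~41, no.~3, 2004; arXiv:1008.0441.

\bibitem{panigrahy}
N.~K. Panigrahy, P.~Nain, G.~Neglia, and D.~Towsley, ``A new upper bound on cache hit probability for non-anticipative caching policies,'' arXiv:2106.06457, 2021.

\bibitem{carrasco}
M.~Carrasco, A.~Ferragut, and F.~Paganini, ``Optimal local storage policy based on stochastic intensities and its large scale behavior,'' arXiv:2412.00279, 2024.

\bibitem{erlenkotter}
D.~Erlenkotter, ``A dual-based procedure for uncapacitated facility location,'' \emph{Oper. Res.}, vol.~26, no.~6, 1978.

\bibitem{levi}
R.~Levi, R.~O. Roundy, and D.~B. Shmoys, ``Primal-dual algorithms for deterministic inventory problems,'' \emph{Math. Oper. Res.}, vol.~31, no.~2, 2006.

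\bibitem{wolff}
R.~W. Wolff, ``Poisson arrivals see time averages,'' \emph{Oper. Res.}, vol.~30, no.~2, 1982.

\bibitem{everett}
H.~Everett III, ``Generalized Lagrange multiplier method for solving problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol.~11, no.~3, 1963.

\end{thebibliography}

\end{document}
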